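# Parametric Transition Gradient in Robust MDPs: Global Convergence through Learned Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for robust Markov decision processes need a worst-case transition kernel at every step. Wang, Ho and Petrik proposed to search for it among exponential tilts of the nominal kernel, with one direction shared by all states and a separate temperature for each state-action pair. This family is neither convex nor rectangular. We ask whether gradient ascent on it can get stuck, and find that the answer depends on the treatment of the temperatures. If they are learned under Kullback–Leibler constraints, every stationary point whose value function the features represent is a true worst case. With inexact features, and under a variance condition, projected gradient ascent converges at rate $O(1/T)$ up to the *square* of the feature error, and this exponent is optimal. If the temperatures are frozen, the problem is NP-hard even with tabular features. If they are calibrated to exhaust the budgets, spurious local maxima can exist, but under a mild branching condition they occur only for a null set of costs.

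## 1 Introduction

A robust Markov decision process (RMDP) scores a policy by its cost under the least favorable kernel in an ambiguity set (Iyengar, 2005; Nilim & El Ghaoui, 2005). Finding this kernel is the *inner problem*. It is tractable for rectangular sets and NP-hard in general (Wiesemann et al., 2013).

The Double-Loop Robust Policy Gradient method (DRPG) of Wang et al. (2023) solves the inner problem to a prescribed tolerance before each policy update. Their analysis of the inner loop treats all $S^2A$ transition probabilities as variables. For large problems they propose the kernel

$$p^{\xi}_{sas'}\;\propto\;\bar p_{sas'}\exp\!\big(\theta^\top\phi(s')/\lambda_{sa}\big),\qquad \xi=(\theta,\lambda),\tag{1}$$

modeled on the worst case in a Kullback–Leibler (KL) ball. They derive its gradient and use it in experiments, but give no guarantee for it.

There is reason for concern. Sharing $\theta$ destroys rectangularity, and Kitamura et al. (2026) showed that non-rectangular sets can trap even the outer loop. An inner loop that stops early also reports a policy as safer than it is. We therefore ask:

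*Can gradient ascent on (1) get stuck short of the worst case?*

Our first contribution is a global guarantee when the temperatures $\lambda$ are learned along with $\theta$. It covers $(s,a)$-rectangular and $s$-rectangular KL sets. For all radii, a stationary point with no feature error is a worst case over the entire ambiguity set (Theorem 3.1). A quantitative version gives the rate $O(1/T)$, with the feature error entering quadratically (Theorem 3.5). For $s$-rectangular sets, $2S+1$ parameters always suffice to remove the feature error.

Our second contribution determines what happens without learned temperatures. They are tempting to remove, since their number grows with the state space. Freezing them makes the problem NP-hard. So does replacing the KL constraints by an $L_\infty$ ball of parameters, which is one of the options that Wang et al. suggest (Theorem 4.1). Solving for the temperatures from the KL constraints gives an intermediate landscape. When transitions branch at least three ways, all suboptimal stationary points have a direction of positive curvature for almost every cost (Theorem 4.2). The exception is real: a ten-state example built on the complete quadrilateral has a spurious local maximum (Proposition 5.2).

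To our knowledge, these are the first global guarantees for gradient ascent on (1). Wang et al. (2024) obtain a linear rate for mirror ascent on the unparameterized kernel. Veeravalli et al. (2026) analyze general parameterizations by postulating a Polyak–Łojasiewicz condition. Li et al. (2023) treat non-rectangular sets with Langevin dynamics. Todorov (2010) derives policy gradients for the same kind of tilt at a fixed temperature, with a KL penalty in place of constraints.

Several of our tools come from elsewhere. The passage from one-step optimality to global optimality follows Agarwal et al. (2021) and Bhandari & Russo (2024). The latter assume that the one-step problem has no suboptimal stationary points, which is the property at issue here. The descent argument follows Attouch et al. (2013) and Xiao (2022). Duan & Wainwright (2024) use curvature to obtain second-order errors for greedy policies; our bound concerns arbitrary stationary points. The linear system in Lemma C.1 is of the type studied in scene analysis (Whiteley, 1989). Our hardness proof passes through directed cuts in acyclic graphs (Lampis et al., 2011), and related mixtures of logit models are known to be hard (Rusmevichientong et al., 2014).

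Section 2 sets up the model. Section 3 treats learned temperatures, and Section 4 treats the alternatives. Section 5 gives two examples showing that the results are sharp. All proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $e_s$ is a unit vector, and $\operatorname{sp}(x)=\max_i x_i-\min_i x_i$.

## 2 Notations and Settings

There are $S$ states, $A$ actions, costs $c_{sas'}\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho$ with $\rho_{\min}=\min_s\rho_s>0$. Put $H=1/(1-\gamma)$. A stationary policy $\pi$ is fixed.

For a kernel $p$, let $v^p$ be the value function, $d^p$ the normalized discounted state occupancy, and

$$J(p)=\rho^\top v^p,\qquad g^p_{sas'}=c_{sas'}+\gamma v^p_{s'}\in[0,H].$$

The nominal kernel $\bar p$ has row supports $N_{sa}$ and smallest positive entry $p_{\min}$. Vectors indexed by the successors of $(s,a)$ are restricted to $N_{sa}$.

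To treat both kinds of rectangularity together, we group the state-action pairs into *blocks* $b$.

- In the $(s,a)$-rectangular case, each pair is a block, with $\alpha_{sa}=1$ and $d^p_b=d^p(s)\pi_{sa}$.
- In the $s$-rectangular case, the pairs at a state $s$ form a block, with $\alpha_{sa}=\pi_{sa}$ and $d^p_b=d^p(s)$.

A block is *idle* if each of its pairs has $\pi_{sa}=0$ or $|N_{sa}|=1$. Nature cannot influence $J$ through an idle block.

Write $\mathrm{KL}_b(q\|p)=\sum_{(s,a)\in b}\mathrm{KL}(q_{sa}\|p_{sa})$ and $K_b(p)=\mathrm{KL}_b(p\|\bar p)$. Given radii $\kappa_b>0$, the ambiguity set, the worst-case cost and the mismatch coefficient are

$$\mathcal P=\{p:K_b(p)\le\kappa_b\ \ \forall b\},\qquad \Phi(\pi)=\max_{p\in\mathcal P}J(p),\qquad D=\max_{p\in\mathcal P}\|d^p/\rho\|_\infty .$$

A block is *tight* if $K_b(p)=\kappa_b$.

We allow features $\phi_{sas'}\in\mathbb R^m$ with $\|\phi_{sas'}\|\le1$, and use one temperature $\lambda_b>0$ per block:

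$$p^\xi_{sas'}\;\propto\;\bar p_{sas'}\exp\!\big(\alpha_{sa}\,\theta^\top\phi_{sas'}/\lambda_b\big),\qquad (s,a)\in b.\tag{2}$$

With state features and $(s,a)$-rectangular blocks, this is (1). In the $s$-rectangular case it is (1) with $\lambda_{sa}=\lambda_s/\pi_{sa}$. We write $J(\xi)=J(p^\xi)$ and omit the superscript $p^\xi$ when it is clear. The feasible parameters form the set

$$\Xi_\infty=\{\xi:\lambda>0,\ p^\xi\in\mathcal P\}.$$

Each block carries three arrays, indexed by $(s,a)\in b$ and $s'\in N_{sa}$:

$$g_b=(\alpha_{sa}g_{sas'}),\qquad h_b(\vartheta)=(\alpha_{sa}\vartheta^\top\phi_{sas'}),\qquad z_b=h_b(\theta)/\lambda_b .$$

For such arrays, set

$$\langle x,y\rangle_b=\sum_{(s,a)\in b}\operatorname{Cov}_{p^\xi_{sa}}(x_{sa},y_{sa}),\qquad \|x\|_b^2=\langle x,x\rangle_b .$$

This seminorm ignores a constant added to any row.

**Definition 2.1 (Feature error).** For a given $R\in(0,\infty]$,

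$$\varepsilon(\xi)^2=\min_{\|\vartheta\|\le R}\ \sum_b d_b\,\|g_b-h_b(\vartheta)\|_b^2 .$$

The features are *complete* if $\varepsilon\equiv0$ for $R=2H\sqrt S$.

The $S+1$ features $\phi_{sas'}=(c_{sas'},e_{s'})/\sqrt2$ are always complete. If the costs do not depend on $s'$, so are the *tabular* features $\phi_{sas'}=e_{s'}$.

**Definition 2.2 (Stationarity).** For $\xi$ in a set $\Xi$, let $G(\xi)$ be the maximum of $\nabla J(\xi)^\top\zeta$ over all $\zeta$ with $\|\zeta\|\le1$ in the tangent cone of $\Xi$ at $\xi$. The point $\xi$ is *stationary* if $G(\xi)=0$.

Every local maximum is stationary.

## 3 Solving the Inner Loop with Learned Temperatures

We first describe the stationary points, and then analyze an algorithm.

### 3.1 Global Optimality of Stationary Points

**Theorem 3.1 (No spurious stationary points).** *Let the radii and the nominal kernel be arbitrary. If $\xi$ is stationary on $\Xi_\infty$ and $\varepsilon(\xi)=0$ for $R=\infty$, then $J(\xi)=\Phi(\pi)$.*

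The hypothesis involves only the value function at $\xi$ itself. The conclusion compares $\xi$ with every kernel in $\mathcal P$, including those outside the parametric family.

The mechanism is as follows. Moving $\theta$ along the vector that represents $g$ helps every block, but may overspend some budgets. Each such block can raise its own temperature just enough to cancel the excess. What remains is an orthogonal projection of $g_b$, and it still helps. The derivative of $J$ is then a sum of squares, so gains in one block cannot be canceled by losses in another.

### 3.2 Convergence Analysis

The objective is not smooth near zero temperature, so the algorithm works on a compact set. For $R<\infty$ and $0<\lambda_-<\lambda_+$, let

$$X=\{\xi:\|\theta\|\le R,\ \lambda_-\le\lambda_b\le\lambda_+\ \forall b\},\qquad \Xi=X\cap\Xi_\infty,\qquad W=\operatorname{diam}X .$$

In this subsection $G$ refers to $\Xi$.

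> **Algorithm 1: Projected gradient ascent with learned temperatures**
>
> **Input:** $\xi_0\in\Xi$, step size $\beta$, number of iterations $T$.
>
> **For** $t=0,\dots,T-1$: let $\xi_{t+1}$ be a point of $\Xi$ nearest to $\xi_t+\beta\nabla J(\xi_t)$.
>
> **Output:** $\xi_T$.

**Assumption 3.2.** The number $\omega>0$ is a lower bound on the positive entries of $p^\xi$ for all $\xi\in\Xi$, and $\lambda_+>R/(2\sqrt{\omega\kappa_b})$ for all $b$.

The assumption can always be met by taking $\omega=p_{\min}e^{-2R/\lambda_-}$ and $\lambda_+$ large. Small radii permit a much better $\omega$.

**Lemma 3.3 (Regularity).**

1. *$J$ is $\ell$-smooth on $X$, with $\ell=3H^3(R+\lambda_-)^2/\lambda_-^4$.*
2. *If all $\kappa_b\le p_{\min}/2$, one may take $\omega=p_{\min}/6$.*
3. *If all $\kappa_b\le p_{\min}/12$, then $\Xi$ is convex.*

For larger radii the projection may be a non-convex problem. The analysis needs only a stationary point of that problem that is no farther from the target than $\xi_t$ is.

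Put $Z=(2\max_b\kappa_b/p_{\min})^{1/2}$, and fix any $\sigma\ge2Z\lambda_-$. Call a non-idle block *flat* at $\xi$ if $\|g_b\|_b<\sigma$. Let $\nu(\xi)\in[0,1]$ be the sum of $d_b$ over the flat blocks. Define

$$C=\frac{32DH^2Z\lambda_+}{\omega\sigma},\qquad E(\xi)=\frac{C}{\lambda_-}\,\varepsilon(\xi)^2+\Big(C\lambda_-Z^2+\frac{2DH^2Z\sigma}{\sqrt\omega}\Big)\nu(\xi).$$

**Lemma 3.4 (Gradient dominance).** *Under Assumption 3.2, every $\xi\in\Xi$ satisfies*

$$\Phi(\pi)-J(\xi)\le CW\,G(\xi)+E(\xi).$$

This gives the main convergence result.

**Theorem 3.5 (Global convergence).** *Under Assumption 3.2, Algorithm 1 with $\beta=1/(2\ell)$ satisfies, from every starting point,*

$$\Phi(\pi)-J(\xi_T)\le\frac{18\ell C^2W^2+H}{T}+\max_{1\le t\le T}E(\xi_t).$$

We record three consequences. For the third, let $g^\star$ be the array $g^p$ of a worst-case kernel, and put $\varepsilon_\star=\min_{\|\vartheta\|\le R}\max_{s,a}\operatorname{sp}(g^\star_{sa}-\vartheta^\top\phi_{sa})$.

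**Corollary 3.6.**

1. *Suppose the features are complete and all $\kappa_b\le p_{\min}/2$. For every $\delta\in(0,1)$, one can choose $\lambda_\pm$ so that Algorithm 1 reaches $\Phi(\pi)-J(\xi_T)\le\delta$ with $T$ polynomial in $S$, $A$, $H$, $D$, $1/p_{\min}$, $1/\min_b\kappa_b$ and $1/\delta$.*
2. *Suppose no block is flat at any iterate, and $\varepsilon(\xi_t)\le\varepsilon$ for all $t$. Then $\Phi(\pi)-J(\xi_T)\le C\varepsilon^2/\lambda_-+O(1/T)$.*
3. *Suppose no block is flat at any iterate, and $\Phi(\pi)-J(\xi_0)\le\lambda_-\rho_{\min}^2/(4C)$. Then $\Phi(\pi)-J(\xi_T)\le4C\varepsilon_\star^2/\lambda_-+O(1/T)$.*

Part 1 shows that the parametric inner loop can meet every tolerance that DRPG requests. Part 3 shows that, after a warm start, the features need to approximate only the true worst-case values.

The guarantee passes to the policy. Let $G_\pi=\max_{\pi'}(\pi-\pi')^\top\nabla_\pi J$, where the kernel $p^\xi$ is held fixed.

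**Corollary 3.7.** *Under Assumption 3.2, every $\xi\in\Xi$ satisfies*

$$\Phi(\pi)-\min_{\pi'}\Phi(\pi')\le\frac{H}{\rho_{\min}}G_\pi+CW\,G(\xi)+E(\xi).$$

If both players are stationary and no block is flat, the policy is therefore within $O(\varepsilon(\xi)^2)$ of the robust optimum for the full set $\mathcal P$.

## 4 Solving the Inner Loop without Learned Temperatures

We now examine two ways of reducing the parameters to $\theta$ alone.

### 4.1 Frozen Temperatures and Parameter Balls

**Theorem 4.1 (Hardness).** *Fix a rational $\gamma\in(0,1)$. Consider models with one action, state costs, tabular features, at most two successors per state, and $p_{\min}=1/4$. Approximating $\max J(\xi)$ to inverse-polynomial additive error is NP-hard over each of the following sets:*

1. *$\{\xi\in\Xi_\infty:\lambda_b=1\ \forall b\}$, even when all $\kappa_b\le p_{\min}/12$;*
2. *the $L_\infty$ ball $\{\xi:|\theta_s|\le\tfrac12,\ |\lambda_b-\tfrac32|\le\tfrac12\ \ \forall s,b\}$.*

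The instances in part 1 satisfy the hypotheses of Corollary 3.6(1) and Lemma 3.3(3). Releasing their temperatures gives a problem that Algorithm 1 solves with polynomially many convex projections. Part 2 shows that the shape of the constraint matters as well.

### 4.2 Calibrated Temperatures

A more natural choice is to set each temperature so that its block spends the whole budget. Assume tabular features and costs $c_{sa}$ that do not depend on the next state.

Let $\Omega$ be the set of $\theta\in\mathbb R^S$ for which every non-idle block has a temperature $\lambda_b(\theta)$ with $K_b=\kappa_b$. By (5) below, $\partial K_b/\partial\lambda_b<0$ whenever $K_b>0$. Hence $\Omega$ is open, and $\lambda_b(\theta)$ is unique and smooth. Leave the idle blocks nominal and define

$$F(\theta)=J(\theta,\lambda(\theta)).$$

At a stationary point of $F$, each block is either a worst case or a *best* case for the current value function. A block of the second kind can no longer escape by raising its temperature. It must rotate $\theta$, which disturbs the blocks that share its successors. The next theorem shows that this can almost always be done at no second-order cost to the worst-case blocks.

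**Theorem 4.2 (Generic landscape).** *Suppose the quadratic form $x\mapsto\|h_b(x)\|_b^2$ has rank at least two for every non-idle block. Then the following holds for Lebesgue-almost every $c\in[0,1]^{S\times A}$. At each stationary point $\theta$ of $F$, either $F(\theta)=\Phi(\pi)$ or $\nabla^2F(\theta)$ has a positive eigenvalue. In particular, every local maximum is a worst case over $\mathcal P$.*

The rank does not depend on $\xi$. For $(s,a)$-rectangular sets, the condition says that each non-idle pair has at least three successors. It cannot be dropped: with two successors, the calibrated row is locally constant in $\theta$, even when it leans the wrong way.

## 5 Examples

The first example shows that no algorithm on the family (2) can improve the exponent in Corollary 3.6(2).

**Proposition 5.1.** *There are a four-state model, a constant $c_0>0$, and for every small $\eta>0$ a single feature, such that all $\xi\in\Xi_\infty$ satisfy $\varepsilon(\xi)\le H\eta$ (for $R=H$) and $\Phi(\pi)-J(\xi)\ge c_0\eta^2$.*

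The second shows that "almost every" cannot be removed from Theorem 4.2. Let $(\mu_1,\mu_2,\mu_3,\mu_4)=(-1,1,2,5)$, and take a single action. There are six absorbing states $\{i,j\}$, $1\le i<j\le4$, with costs $(\mu_i+\mu_j)/7$. There are four further states $i$ with cost zero. State $i$ nominally moves to the three states $\{i,j\}$ with equal probability, and has radius $1/6$.

**Proposition 5.2.** *If $\rho_1/\min\{\rho_2,\rho_3,\rho_4\}$ is small enough, then $\theta_{\{i,j\}}=\mu_i\mu_j$ is a local maximum of $F$ with $F(\theta)<\Phi(\pi)$.*

The six points $(\mu_i+\mu_j,\mu_i\mu_j)$ are the intersections of four lines, which form a complete quadrilateral. If the points move vertically and three of the lines stay straight, the fourth must stay straight too. Three correctly oriented rows thus hold the fourth at its best case.

## 6 Conclusion

Learning one temperature per KL budget removes the spurious stationary points that a shared tilt direction can create. It also gives a convergent method whose error is second order in the feature error. Frozen temperatures lead to NP-hardness, while calibrated ones leave spurious local maxima only for exceptional costs.

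The results have limits. They assume exact gradients, and we have not optimized the constants. Theorem 3.1 holds for all radii, but the polynomial bound in Corollary 3.6(1) needs radii that keep the probabilities away from zero. Theorem 4.2 describes the landscape and does not assert convergence. Sample-based guarantees and learned low-dimensional models of the temperatures remain open.

## References

- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.
- Attouch, H., Bolte, J., and Svaiter, B. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 2013.
- Bhandari, J. and Russo, D. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.
- Duan, Y. and Wainwright, M. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. *NeurIPS*, 2024.
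- Iyengar, G. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- Kitamura, T., Ghosh, A., Ayoub, A., Chu, T., and Szepesvári, C. Revisiting subgradient dominance in robust MDPs. arXiv:2604.21177, 2026.
- Lampis, M., Kaouri, G., and Mitsou, V. On the algorithmic effectiveness of digraph decompositions and complexity measures. *Discrete Optimization*, 2011.
- Li, M., Kuhn, D., and Sutter, T. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.
- Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
- Rusmevichientong, P., Shmoys, D., Tong, C., and Topaloglu, H. Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management*, 2014.
- Todorov, E. Policy gradients in linearly-solvable MDPs. *NeurIPS*, 2010.
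- Veeravalli, T., Bossens, D., and Nitanda, A. Policy gradient for continuous-time robust Markov decision processes. arXiv:2606.04335, 2026.
- Wang, Q., Ho, C. P., and Petrik, M. Policy gradient in robust MDPs with global convergence guarantee. *ICML*, 2023. arXiv:2212.10439.
- Wang, Q., Xu, S., Ho, C. P., and Petrik, M. Policy gradient for robust Markov decision processes. arXiv:2410.22114, 2024.
- Whiteley, W. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry*, 1989.
- Wiesemann, W., Kuhn, D., and Rustem, B. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.
- Xiao, L. On the convergence rates of policy gradient methods. *JMLR*, 2022.

## A Technical Lemmas

For an array $x$ on a block $b$, write $(q-p)\cdot x=\sum_{(s,a)\in b}(q_{sa}-p_{sa})^\top x_{sa}$.

**Lemma A.1.** *Let $p=p^\xi$, and let $q$ be a kernel with rows supported in the sets $N_{sa}$. Then*

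$$J(q)-J(p)=H\sum_b d^q_b\,(q-p)\cdot g_b,\tag{3}$$

$$(q-p)\cdot z_b=K_b(q)-K_b(p)-\mathrm{KL}_b(q\|p).\tag{4}$$

*For a direction $\zeta=(\vartheta,\tau)$, put $r_b=h_b(\vartheta)-\tau_bz_b$. Then*

$$\nabla J(\xi)^\top\zeta=H\sum_b\frac{d_b}{\lambda_b}\langle g_b,r_b\rangle_b,\qquad \nabla K_b(\xi)^\top\zeta=\frac{\langle z_b,r_b\rangle_b}{\lambda_b}.\tag{5}$$

*In particular, both derivatives vanish for $\zeta=\xi$.*

*Proof.* Let $P^q$ be the state transition matrix under $\pi$ and $q$. Subtracting the two Bellman equations gives

$$\big[(I-\gamma P^q)(v^q-v^p)\big]_s=\sum_a\pi_{sa}(q_{sa}-p_{sa})^\top g_{sa}.$$

Multiply by $\rho^\top(I-\gamma P^q)^{-1}=H(d^q)^\top$ to obtain (3).

On each row, $\log(p/\bar p)$ differs from $z_b$ by a constant. Both sides of (4) therefore equal $(q-p)\cdot\log(p/\bar p)$.

Along $\zeta$, the array $z_b$ has derivative $r_b/\lambda_b$. Differentiating (2) gives $\dot p\cdot x=\langle x,r_b\rangle_b/\lambda_b$ for every array $x$. Now differentiate (3) and (4) at $q=p$. ∎

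Define the regret of a block by $\Delta_b=\max_{q\in\mathcal P}(q-p)\cdot g_b$.

**Lemma A.2.** *Let $p=p^\xi\in\mathcal P$ have all positive entries at least $\omega$. Then:*

1. *$4\omega K_b\le\|z_b\|_b^2\le2K_b/p_{\min}$.*
2. *$\Delta_b\le2\sqrt{\kappa_b/\omega}\,\|g_b\|_b$.*
3. *If $b$ is tight and $\tau>0$, then $\Delta_b\le\|g_b-\tau z_b\|_b^2/(4\omega\tau)$.*
4. *$\Phi(\pi)-J(\xi)\le DH^2\sum_bd_b\Delta_b$.*

*Proof.* On a single row, keeping only the two extreme terms of the variance gives $\operatorname{sp}(x)^2\le2\operatorname{Var}_p(x)/\omega$. Pinsker's inequality then gives, for any distributions $q,q'$ on that row,

$$|(q-q')^\top x|\le\sqrt{\mathrm{KL}(q\|q')\operatorname{Var}_p(x)/\omega}.\tag{6}$$

(1) On a row, let $w=\log(p/\bar p)$, so that $\mathbb E_pe^{-w}=1$. Hoeffding's lemma gives

$$\mathrm{KL}(p\|\bar p)=\log\mathbb E_pe^{-(w-\mathbb E_pw)}\le\operatorname{sp}(w)^2/8\le\operatorname{Var}_p(w)/(4\omega).$$

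Since $w\le\log(1/p_{\min})$, Taylor's theorem gives

$$\mathrm{KL}(p\|\bar p)=\mathbb E_p[e^{-w}-1+w]\ge\tfrac12p_{\min}\mathbb E_pw^2\ge\tfrac12p_{\min}\operatorname{Var}_p(w).$$

Sum both inequalities over the rows of $b$.

(2) Write $q-p=(q-\bar p)-(p-\bar p)$. Apply (6) to each term, and then Cauchy–Schwarz over the rows.

(3) Let $y=g_b-\tau z_b$ and $k=\mathrm{KL}_b(q\|p)$. Since $K_b(q)\le K_b(p)$, equations (4) and (6) give

$$(q-p)\cdot g_b\le\sqrt{k/\omega}\,\|y\|_b-\tau k\le\|y\|_b^2/(4\omega\tau).$$

(4) Apply (3) to a worst-case $q$. Use $\Delta_b\ge0$ and $d^q(s)\le D\rho_s\le DH\,d^p(s)$. ∎

## B Proofs of Section 3

### Proof of Theorem 3.1

Choose $\vartheta$ so that $u_b=h_b(\vartheta)$ satisfies $\|g_b-u_b\|_b=0$ whenever $d_b>0$. On a tight block, $\|z_b\|_b>0$ by Lemma A.2(1), and we set

$$\tau_b=\max\{0,\ \langle u_b,z_b\rangle_b/\|z_b\|_b^2\}.$$

On the other blocks set $\tau_b=0$. Let $r_b=u_b-\tau_bz_b$. Then $\langle z_b,r_b\rangle_b\le0$ on tight blocks, and $\tau_b\langle z_b,r_b\rangle_b=0$ on all blocks.

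If every $\tau_b$ is increased by $\eta>0$, then by (5) each tight $K_b$ strictly decreases along the resulting direction. That direction is therefore feasible. Letting $\eta\to0$ shows that $(\vartheta,\tau)$ lies in the tangent cone. Stationarity and (5) now give

$$0\ge\sum_b\frac{d_b}{\lambda_b}\langle u_b,r_b\rangle_b=\sum_b\frac{d_b}{\lambda_b}\|r_b\|_b^2 .$$

Hence $\|g_b-\tau_bz_b\|_b=0$ whenever $d_b>0$.

Apply Lemma A.2 with $\omega$ equal to the smallest positive entry of $p^\xi$. For every block with $d_b>0$ we get $\Delta_b=0$, from part 2 if $\tau_b=0$ and from part 3 if $\tau_b>0$. Part 4 concludes the proof. ∎

### Proof of Lemma 3.3

(1) Differentiate along a unit direction, and put $L=(R+\lambda_-)/\lambda_-^2$. Each entry of $z_b$ has the form $z=h/\lambda$, with $h$ and $\lambda$ affine. Thus $|\dot z|\le L$ and $|\ddot z|=2|\dot\lambda\dot z|/\lambda\le2L^2$. On each row,

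$$\dot p=p\,(\dot z-\mathbb E\dot z),\qquad \ddot p=p\,\big[(\dot z-\mathbb E\dot z)^2-\operatorname{Var}\dot z+\ddot z-\mathbb E\ddot z\big].$$

Both vectors sum to zero, with $\|\dot p\|_1\le L$ and $\|\ddot p\|_1\le4L^2$. The Bellman equation gives

$$[(I-\gamma P)\dot v]_s=\sum_a\pi_{sa}\dot p_{sa}^\top g_{sa},\qquad [(I-\gamma P)\ddot v]_s=\sum_a\pi_{sa}\big(\ddot p_{sa}^\top g_{sa}+2\gamma\dot p_{sa}^\top\dot v\big).$$

Hence $\|\dot v\|_\infty\le LH^2/2$ and $\|\ddot v\|_\infty\le H(2L^2H+L^2H^2)\le\ell$.

(2) Let $\chi(x)=x\log x-x+1$. This function is nonnegative, decreases on $[0,1]$, and increases afterwards. On each row, $\mathrm{KL}(p\|\bar p)=\sum_j\bar p_j\chi(p_j/\bar p_j)$. Since $\chi(1/6)>1/2$, the constraint forces $p_j\ge\bar p_j/6$.

(3) Since $\chi(e^{\pm1/2})>1/12$, the constraint forces every row of $z_b$ to have span less than $1$. The arrays with this property form a convex set. As a function of $z_b$, the second derivative of $K_b$ in direction $x$ is the sum over rows of

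$$\mathbb E_p\big[(1+z-\mathbb E_pz)(x-\mathbb E_px)^2\big],$$

which is nonnegative on that set. So $\{z_b:K_b\le\kappa_b\}$ is convex. Its preimage under the linear-fractional map $\xi\mapsto z_b$ is convex as well. ∎

### Proof of Lemma 3.4

*Step 1: a tangent direction.* Let $\vartheta$ attain $\varepsilon(\xi)$, and put $u_b=h_b(\vartheta)$ and $x_b=g_b-u_b$. On tight blocks set

$$\tau_b=\max\{\lambda_-,\ \langle u_b,z_b\rangle_b/\|z_b\|_b^2\},$$

and on the others set $\tau_b=\lambda_-$. Let $r_b=u_b-\tau_bz_b$.

We have $\|u_b\|_b\le R$, and $\|z_b\|_b\ge2\sqrt{\omega\kappa_b}$ on tight blocks. Assumption 3.2 thus gives $\tau_b<\lambda_+$. Moreover, $\langle z_b,r_b\rangle_b\le0$ on tight blocks.

Increase each $\tau_b$ by a small $\eta>0$. The segment from $\xi$ to the resulting point stays in $X$, and by (5) each tight $K_b$ has negative derivative along it at $\xi$. Letting $\eta\to0$ shows that $(\vartheta,\tau)-\xi$ is tangent to $\Xi$. Its norm is at most $W$, so (5) and $H\ge1$ give

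$$\sum_b\frac{d_b}{\lambda_b}\langle g_b,r_b\rangle_b\le W\,G(\xi).\tag{7}$$

*Step 2: one block.* Idle blocks contribute zero to all the sums that we use. Fix a non-idle block and drop its index. Lemma A.2 gives $\|z\|\le Z$ and $\Delta\le2Z\|g\|/\sqrt\omega$. Define

$$a=\langle g,r\rangle+\|x\|^2+\lambda_-^2Z^2\,\mathbf 1\{\text{the block is flat}\}.$$

We claim that $a\ge0$, and that

$$\Delta\le\frac{32Z}{\omega\sigma}\,a\qquad\text{if the block is not flat.}\tag{8}$$

Suppose first that $\tau=\lambda_-$. Then

$$\langle g,r\rangle=\langle g,\,g-x-\lambda_-z\rangle\ge\tfrac12\|g\|^2-\|x\|^2-\lambda_-^2Z^2 .$$

This gives $a\ge0$ for a flat block. Otherwise $\|g\|\ge\sigma\ge2Z\lambda_-$, so $a\ge\|g\|^2/4$. Then (8) follows from $\Delta\le2Z\|g\|^2/(\sqrt\omega\,\sigma)$.

Suppose next that $\tau>\lambda_-$. The block is tight and $\langle z,r\rangle=0$. Put $y=g-\tau z=r+x$. Then

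$$\langle g,r\rangle=\|r\|^2+\langle x,r\rangle\ge\tfrac12\|r\|^2-\tfrac12\|x\|^2\ge\tfrac14\|y\|^2-\|x\|^2,$$

so $a\ge\|y\|^2/4\ge0$. If the block is not flat, there are two cases.

- If $\|y\|\ge\|g\|/2$, then $\Delta\le2Z\|g\|^2/(\sqrt\omega\,\sigma)\le8Z\|y\|^2/(\omega\sigma)$.
- Otherwise $\tau Z\ge\|g\|-\|y\|\ge\sigma/2$, and Lemma A.2(3) gives $\Delta\le Z\|y\|^2/(2\omega\sigma)$.

Both cases imply (8).

*Step 3: summation.* Since every $a_b\ge0$, inequality (7) gives

$$\sum_bd_ba_b\le\lambda_+\sum_b\frac{d_b}{\lambda_b}a_b\le\lambda_+\Big(WG(\xi)+\frac{\varepsilon(\xi)^2}{\lambda_-}+\lambda_-Z^2\nu(\xi)\Big).$$

In Lemma A.2(4), use (8) for the non-flat blocks and $\Delta_b\le2Z\sigma/\sqrt\omega$ for the flat ones. ∎

### Proof of Theorem 3.5

Let $y=\xi_t+\beta\nabla J(\xi_t)$ and $\delta_t=\xi_{t+1}-\xi_t$. The inequality $\|\xi_{t+1}-y\|\le\|\xi_t-y\|$ reads $\nabla J(\xi_t)^\top\delta_t\ge\ell\|\delta_t\|^2$. Smoothness on the convex set $X$ then gives

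$$J(\xi_{t+1})-J(\xi_t)\ge\tfrac{\ell}{2}\|\delta_t\|^2 .$$

Every tangent direction $\zeta$ at $\xi_{t+1}$ satisfies $(y-\xi_{t+1})^\top\zeta\le0$. For $\|\zeta\|\le1$ this gives $\nabla J(\xi_t)^\top\zeta\le2\ell\|\delta_t\|$, and hence $G(\xi_{t+1})\le3\ell\|\delta_t\|$. Therefore

$$J(\xi_{t+1})-J(\xi_t)\ge G(\xi_{t+1})^2/(18\ell).$$

Put $\Lambda=18\ell C^2W^2$ and $a_t=\Phi(\pi)-J(\xi_t)-\max_{1\le k\le T}E(\xi_k)$. This sequence is nonincreasing and at most $H$. If $a_T\le0$, we are done. Otherwise Lemma 3.4 gives $a_t\ge a_{t+1}+a_{t+1}^2/\Lambda$ for all $t<T$, so

$$\frac1{a_{t+1}}-\frac1{a_t}\ge\frac1{\Lambda+a_{t+1}}\ge\frac1{\Lambda+H}.$$

Summing gives $a_T\le(\Lambda+H)/T$. ∎

### Proof of Corollary 3.6

(1) Choose, in this order, $R=2H\sqrt S$, $\omega=p_{\min}/6$, and

$$\lambda_+=\frac{R}{\sqrt{\omega\min_b\kappa_b}},\qquad \sigma=\frac{\delta\sqrt\omega}{8DH^2Z},\qquad \lambda_-=\min\Big\{\frac{\sigma}{2Z},\ \frac{\delta}{4CZ^2},\ \frac{\lambda_+}2\Big\}.$$

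Then $E\le\delta/2$ everywhere, and $\ell$, $C$ and $W$ are polynomially bounded. Apply Theorem 3.5.

(2) This is Theorem 3.5 with $\nu=0$.

(3) Let $a=\Phi(\pi)-J(\xi_t)$. By rectangularity, the worst-case value function $v^\star$ dominates $v^p$ at every state for all $p\in\mathcal P$ (Wiesemann et al., 2013). Thus $0\le v^\star-v\le a/\rho_{\min}$, and so $\varepsilon(\xi_t)\le\varepsilon_\star+a/\rho_{\min}$.

Since $J$ does not decrease along the iterates, $a\le\lambda_-\rho_{\min}^2/(4C)$. Lemma 3.4 now gives

$$a\le CWG(\xi_t)+2C\varepsilon_\star^2/\lambda_-+a/2 .$$

Repeat the proof of Theorem 3.5 with $2C$ in place of $C$ and $4C\varepsilon_\star^2/\lambda_-$ in place of $E$. ∎

### Proof of Corollary 3.7

Let $\pi^\circ$ be an optimal policy of the ordinary MDP $p^\xi$, with cost $J^\circ$ and occupancy $d^\circ$. The gradient domination lemma of Agarwal et al. (2021) states that $J(\xi)-J^\circ\le H\|d^\circ/\rho\|_\infty G_\pi$. Since $p^\xi\in\mathcal P$, we have $J^\circ\le\min_{\pi'}\Phi(\pi')$. Add the inequality of Lemma 3.4. ∎

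## C Proofs of Section 4

### Proof of Theorem 4.1

*The graph.* We reduce from MAX-CUT. Take a graph on $\{1,\dots,n\}$ with $k$ edges. For each edge $i<j$, create two arcs $(i,j)$, one arc $(0,i)$ and one arc $(j,n+1)$. For $x\in\{0,1\}^{\{0,\dots,n+1\}}$, let

$$\operatorname{val}(x)=\sum_{\text{arcs }(i,j)}(1-x_i)x_j .$$

It is optimal to take $x_0=0$ and $x_{n+1}=1$. Each edge then contributes $2(1-x_i)x_j+x_i+1-x_j=1+\mathbf 1\{x_i\ne x_j\}$. So $\max\operatorname{val}$ equals $k$ plus the size of a maximum cut.

*The model.* Create absorbing states $i=-1,0,\dots,n+2$ with costs $c_i=(n+2-i)/(n+3)$. Write $\top=-1$ and $\bot=n+2$.

For each arc $(i,j)$, create three zero-cost *source* states, with successor pairs $(\top,i)$, $(i,j)$ and $(j,\bot)$. A source with pair $(i',j')$ has nominal probabilities $(1/4,3/4)$ and initial probability $w/(c_{i'}-c_{j'})$. Absorbing states have initial probability $w$. Here $w$ is the normalizing constant, and $1/w$ is polynomially bounded.

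With unit temperatures and $\psi(t)=e^t/(3+e^t)$,

$$J=J_0+\gamma Hw\sum_{\text{arcs }(i,j)}\big[\psi(\theta_\top-\theta_i)+\psi(\theta_i-\theta_j)+\psi(\theta_j-\theta_\bot)\big],$$

where $J_0$ is an explicit constant. The function $\psi$ is increasing and strictly convex on $[-1,1]$.

Consider a cube $|\theta_i|\le B$ with $0<B\le1/2$. By monotonicity and convexity, some maximizer has $\theta_\top=B$, $\theta_\bot=-B$, and $\theta_i=(2x_i-1)B$ for a binary vector $x$. At such a point, each bracket equals

$$\psi(2B)+2\psi(0)+\Gamma\,(1-x_i)x_j,\qquad \Gamma=\psi(2B)+\psi(-2B)-2\psi(0)>0 .$$

Approximating the maximum within $\gamma Hw\Gamma/4$ therefore determines the size of a maximum cut.

*Part 2.* Take $B=1/2$. Maximizing over each temperature in $[1,2]$ replaces $\psi(t)$ by $\max\{\psi(t),\psi(t/2)\}$. This function is again increasing and convex. The argument applies with $\Gamma=\psi(1)+\psi(-1/2)-2\psi(0)>0$.

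*Part 1.* Give the sources radius $1/48$. Add a zero-cost absorbing state $o$. For each $i=-1,\dots,n+2$, add a zero-cost *guard* state with nominal probabilities $(1/2,1/2)$ on $(i,o)$ and radius $1/800$.

The guard constraints say exactly that $|\theta_i-\theta_o|\le B$, for an absolute constant $B>0$ that can be computed by bisection. Pinsker's inequality gives $B\le\log(21/19)<0.11$. The source constraints are then slack, because their divergences are at most $(2B)^2/8<1/48$. By translation invariance we may set $\theta_o=0$, and the feasible set becomes the cube.

Give the guards total initial probability $w\Gamma'$, for a fixed rational $\Gamma'\in(0,\Gamma/8)$, and renormalize $w$. They contribute at most $\gamma Hw\Gamma/8$ to $J$. An approximation within $\gamma Hw\Gamma/8$ still determines the size of a maximum cut. ∎

### A lemma on generic value functions

Consider the following linear system in the unknowns $(\theta,\mu,k)$, with $v\in\mathbb R^S$ as a parameter:

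$$\theta_j=\mu_bv_j+k_{sa}\quad\text{for all non-idle }b,\ \ (s,a)\in b\text{ with }\pi_{sa}>0,\ \ j\in N_{sa}.\tag{9}$$

Let $U_b(v)$ be the space of vectors $\theta$ that satisfy the equations of block $b$ for some $\mu_b$ and some $k$.

**Lemma C.1.** *There is a nonzero polynomial $Q$, independent of the costs, such that $Q(v)\ne0$ implies the following. The entries of $v$ are distinct, and for every solution $(\theta,\mu,k)$ of (9) there is a matrix $M$ with*

$$Mx-\mu_bx\in U_b(v)\qquad\text{for all }x\in\mathbb R^S\text{ and all non-idle }b .$$

*Proof.* The matrix of (9) is affine in $v$. Take a largest minor that does not vanish identically, and let $Q$ be its product with $\prod_{i<j}(v_i-v_j)$.

Near a point with $Q(v)\ne0$, the matrix has constant rank, so the orthogonal projector onto its kernel is smooth. Applying this projector to the given solution yields solutions $(\theta(v'),\mu(v'),k(v'))$ that are smooth in $v'$ and agree with the given one at $v'=v$.

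Let $M$ be the Jacobian of $\theta(\cdot)$ at $v$. Differentiating (9) in the direction $x$ gives

$$(Mx)_j-\mu_bx_j=\dot\mu_bv_j+\dot k_{sa}.\qquad∎$$

### Proof of Theorem 4.2

All sums run over non-idle blocks, and for these $d_b>0$. Under the assumptions of Section 4.2, $g_b$ equals $\gamma h_b(v)$ up to row constants.

*Step 1: stationary points.* For $x\in\mathbb R^S$, let

$$r_b(x)=h_b(x)-\frac{\langle h_b(x),z_b\rangle_b}{\|z_b\|_b^2}\,z_b .$$

Calibration keeps $K_b$ constant. By (5), the derivative of $z_b$ in direction $x$ is therefore $r_b(x)/\lambda_b$, and

$$\nabla F(\theta)^\top x=\gamma H\sum_b\frac{d_b}{\lambda_b}\langle r_b(v),r_b(x)\rangle_b .$$

Taking $x=v$ shows that $\theta$ is stationary if and only if $\|r_b(v)\|_b=0$ for all $b$. Equivalently, $g_b=\tau_bz_b$ up to row constants, for some real numbers $\tau_b$. By (4), the kernel then maximizes $q\cdot g_b$ over $\mathcal P$ if $\tau_b\ge0$, and minimizes it if $\tau_b<0$.

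At a stationary point, (3) and (4) give, for every $\theta'\in\Omega$ with calibrated kernel $p'$,

$$F(\theta')-F(\theta)=-H\sum_bd_b^{p'}\,\tau_b\,\mathrm{KL}_b(p'\|p).$$

Expanding to second order yields

$$x^\top\nabla^2F(\theta)\,x=-H\sum_b\frac{d_b\tau_b}{\lambda_b^2}\|r_b(x)\|_b^2 .\tag{10}$$

*Step 2: genericity.* Let $\iota$ assign either "max" or "min" to each block, idle or not. Define

$$\Psi_\iota(v)_s=v_s-\gamma\sum_{b\text{ at }s}\ \operatorname*{ext}_{q\in\mathcal P}\ \sum_{(s,a)\in b}\pi_{sa}q_{sa}^\top v ,$$

where ext is the operation assigned to $b$. By Step 1, the value function at any stationary point satisfies $\Psi_\iota(v)=c^\pi$ for some $\iota$, where $c^\pi_s=\sum_a\pi_{sa}c_{sa}$.

Each $\Psi_\iota:\mathbb R^S\to\mathbb R^S$ is Lipschitz and does not depend on $c$. It therefore maps the null set $\{Q=0\}$ to a null set. There are finitely many $\iota$, and $c\mapsto c^\pi$ is linear and onto. Hence, for almost every $c$, every stationary point has $Q(v)\ne0$.

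*Step 3: an ascent direction.* Fix such a cost and a stationary point $\theta$. The entries of $v$ are distinct, so $\|g_b\|_b>0$ and $\tau_b\ne0$. Thus $\theta$ solves (9) with $\mu_b=\gamma\lambda_b/\tau_b$.

If all $\tau_b>0$, then all $\Delta_b=0$, and Lemma A.2(4) gives $F(\theta)=\Phi(\pi)$.

Otherwise, choose $b_0$ with $\tau_{b_0}<0$. The rank condition provides $x$ with $\|r_{b_0}(x)\|_{b_0}>0$. Since $\|r_b(y)\|_b=0$ for all $y\in U_b(v)$, Lemma C.1 gives $r_b(My)=\mu_br_b(y)$ up to row constants, for every $y$. Consequently, every polynomial $f$ satisfies

$$\|r_b(f(M)x)\|_b=|f(\mu_b)|\,\|r_b(x)\|_b .$$

Take $f(t)=\prod_{b:\mu_b>0}(t-\mu_b)$, and evaluate (10) in the direction $f(M)x$. All terms with $\tau_b>0$ vanish. The remaining terms contribute nonnegatively, and that of $b_0$ is positive. ∎

## D Proofs of Section 5

### Proof of Proposition 5.1

Take one action and three absorbing states with costs $(0,\tfrac12,1)$. Add a zero-cost state that nominally moves to them uniformly, with radius $1/6$. On the three successors let $\phi=(0,\tfrac12+\eta,1)$. Here $g=\gamma H(0,\tfrac12,1)$, so $\vartheta=\gamma H$ gives $\varepsilon(\xi)\le H\eta$.

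Since $1/6<\log3$, there is $\tau>0$ such that the tilt $q\propto e^{g/\tau}$ has divergence exactly $1/6$. Identity (4), applied at this tilt, shows that every feasible row $p$ satisfies

$$(q-p)^\top g\ge\tau\,\mathrm{KL}(p\|q)\ge\tfrac\tau2\|p-q\|_1^2 .$$

Every parametric row satisfies $\log(p_2/p_1)=(\tfrac12+\eta)\log(p_3/p_1)$. In contrast, $\log(q_2/q_1)=\tfrac12\log(q_3/q_1)\ne0$, and $q$ does not depend on $\eta$. All entries are at least $1/18$ by the proof of Lemma 3.3(2), so these logarithms are Lipschitz in the row. Hence $\|p-q\|_1$ is at least a fixed positive multiple of $\eta$. ∎

### Proof of Proposition 5.2

Only the six coordinates $\theta_{\{i,j\}}$ affect $F$, so we work in $\mathbb R^6$. The values $v_{\{i,j\}}=H(\mu_i+\mu_j)/7$ do not depend on $\theta$. On the successors of state $i$,

$$\theta_{\{i,j\}}=\frac{7\mu_i}{H}\,v_{\{i,j\}}-\mu_i^2 .$$

These three entries are distinct and $1/6<\log3$, so $\theta\in\Omega$. By Step 1 of the proof of Theorem 4.2, $\theta$ is stationary, and $\tau_i$ has the sign of $\mu_i$. Row $1$ therefore minimizes the expected next value, which gives $F(\theta)<\Phi(\pi)$.

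Let $\mathcal L=\operatorname{span}\{\mathbf 1,v,\theta\}$. It has dimension three, because the slopes $\mu_i$ differ. Each form $\|r_i(x)\|_i^2$ is the square of a linear functional that vanishes on $\mathcal L$. This functional has nonzero coefficients on all three successors of $i$, because their values are distinct.

Among $i=2,3,4$, only the $i$-th functional involves the state $\{1,i\}$. These three functionals are thus independent, and their common kernel is exactly $\mathcal L$. In (10) we have $Hd_i=\rho_i$, and no other factor depends on $\rho$. So for small $\rho_1/\min\{\rho_2,\rho_3,\rho_4\}$, the Hessian is negative definite on $\mathcal L^\perp$. By continuity, this holds throughout a neighborhood of $\theta$.

For small $l\in\mathcal L$, the vector $\theta+l$ is still affine in $v$ on each row, with a slope of the same sign. It therefore has the same calibrated kernel as $\theta$, and it is stationary. For small $y\in\mathcal L^\perp$, Taylor's theorem now gives

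$$F(\theta+l+y)\le F(\theta+l)=F(\theta).\qquad∎$$
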